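# Identifiability of mixtures of distributions with arbitrarily many independent sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give rank conditions for the identifiability of finite mixtures whose components are linear images of independent random variables. The number of these variables, their laws and the loading matrices are all unknown, so the model is a nonparametric extension of the multivariate skew normal families. With one known component, the mixing proportion is identifiable whenever the two covariance matrices differ by a matrix of rank at least five. Rank four is not enough. With $k$ unknown components, the rank required lies between $2k$ and $100k\log_2(2k)$. Both results follow from a theorem of Darmois–Skitovich type for linear relations among such distributions.

## 1. Introduction

In positive-unlabeled learning and in multiple testing, one observes a mixture $\alpha P_1+(1-\alpha)P_0$, knows $P_1$, and wants $\alpha$. Without a restriction on $P_0$, the proportion is not determined. The standard restriction is irreducibility, which says that $P_0$ contains no positive multiple of $P_1$ (Blanchard et al., 2010; Patra and Sen, 2016). It already fails for $P_1=N(0,I)$ and $P_0=N(0,2I)$. Alternatives use symmetry (Bordes et al., 2006), side information (Zhu et al., 2023), or univariate mixtures of skew normals (Ghosal and Roy, 2011; Oh and McLachlan, 2026).

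Jain, Levine, Radivojac and Trosset (2018) avoid irreducibility by taking both components to be multivariate skew normal. Their most general component is the law of $\Lambda\xi+G$, where $\xi$ has independent half-normal coordinates and $G$ is normal with covariance $\Gamma$. They show that its characteristic function factors along the columns of $\Lambda$. From the asymptotics of the factors they obtain a condition for identifiability, which holds when the two matrices $\Gamma$ differ by a matrix of rank at least two.

We show that the factorization alone is enough. The coordinates of $\xi$, called sources, may have arbitrary unknown laws, and there may be arbitrarily many of them.

For a single distribution this is the overcomplete model of independent component analysis. Its identifiability theory rests on the Darmois–Skitovich theorem (Eriksson and Koivunen, 2004; Wang and Seigal, 2024). For mixtures, Hall and Zhou (2003) and Allman et al. (2009) treat components that are products in one common coordinate system. Zhu and Hunter (2019) give each component its own invertible matrix and leave identifiability open. Our model contains theirs. It also allows more sources than dimensions, so a component need not be a product in any coordinates. Sources may be normal or discrete, and components may share directions.

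Our main results are in Section 4. Theorem 1 gives the exact rank threshold, five, when one component is known. Theorem 2 gives the threshold for $k$ unknown components up to a logarithmic factor. Theorem 3 shows that the distributions in a minimal linear relation with $n$ terms can differ in only $O(n\log n)$ dimensions. All three rest on Lemma 1 of Section 3.

When its factors are polynomials, Lemma 1 is a rank bound for depth-three identities. That problem was introduced by Dvir and Shpilka (2007), and Kayal and Saraf (2009) and Saxena and Seshadhri (2013) obtained the bounds $n^{O(n)}$ and $3n^2$ over the reals. From this literature we borrow the ideas of restricting to successive hyperplanes and of using Sylvester–Gallai geometry to control cancellation. Other borrowed ideas are credited where they occur.

## 2. Problem Statement

Let $\mathcal S_d$ be the set of laws of $\Lambda\xi$, where $q$ is any positive integer, $\Lambda$ is a real $d\times q$ matrix, and $\xi_1,\dots,\xi_q$ are independent real random variables. We call its members *source distributions*. A location vector and independent normal noise can be absorbed into $\xi$. We write $\Sigma(P)$ for the covariance matrix of $P$ and $\varphi_P$ for its characteristic function.

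Given a mixture $\sum_{i=1}^k\alpha_iP_i$ of source distributions, we ask whether it has another representation with at most $k$ components in $\mathcal S_d$. In the known-component problem, $k=2$ and both representations must contain $P_1$. Our conditions concern only the given representation. The competing one is unrestricted.

## 3. Vanishing sums of ridge products

Let $A$ be a finite set of pairwise non-parallel unit vectors in $\mathbb R^d$, called *directions*. A *ridge product* is a function
$$F(t)=\prod_{a\in A}g_a(a\cdot t)$$
with complex-valued factors $g_a$. For a subspace $L\subset\mathbb R^d$, a *function of $L$* is a function that depends on $t$ only through the values $w\cdot t$, $w\in L$. The restriction of a ridge product to a slice $\{a\cdot t=x\}$ is again a ridge product, once directions that become parallel are merged.

**Lemma 1.** *Let $F_1,\dots,F_n$ be ridge products on an open ball $U\subset\mathbb R^d$, with nowhere vanishing $C^1$ factors, and suppose that $\sum_jF_j=0$. Then there are a ball $U'\subset U$ and a partition of $\{1,\dots,n\}$ such that each block $J$ has the following properties on $U'$.*

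1. *$\sum_{j\in J}F_j=0$. In particular, $|J|\ge2$.*
2. *The ratios $F_i/F_j$, $i,j\in J$, are functions of one subspace of dimension less than $50|J|\log_2|J|$. If $|J|=3$, the dimension can be taken to be at most $4$.*

*Proof.* Shrink $U$ until each subsum vanishes either everywhere or nowhere, and split the sum into minimal vanishing subsums. We treat the blocks in turn, so we may assume that no nonempty proper subsum vanishes anywhere. This property passes to smaller balls and to slices.

Let $r\le n-1$ be the dimension of the linear span of the $F_j$, and put
$$R(n)=(n-1)\bigl(4+46\log_2(n-1)\bigr).$$
We prove by induction on $r$ that, on some ball, the ratios are functions of a subspace spanned by at most $R(n)+r-1$ elements of $A$. This number is less than $50n\log_2n$. The claim is trivial if $r=1$ or $|A|\le1$. Otherwise there are two cases.

*Case 1: for some $a\in A$ and some ball, the span has dimension less than $r$ on every slice $\{a\cdot t=x\}$ of the ball.*

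Apply the induction hypothesis on each slice. It gives a set $A_x\subset A$ with at most $R(n)+r-2$ elements and a ball $D_x\subset a^\perp$, which we take from a fixed countable base. On $xa+D_x$, the derivatives of the ratios along vectors orthogonal to $A_x\cup\{a\}$ vanish.

There are countably many possible pairs $(A_x,D_x)$. By Baire's theorem, one pair occurs for a set of $x$ that is dense in an interval. By continuity, the same derivatives vanish on an open subset of $\mathbb R^d$, as required.

*Case 2: for every $a\in A$, every ball has a slice $\{a\cdot t=x\}$ on which the span has dimension $r$.*

Every linearly independent subfamily stays independent on such a slice. Lemma 2 therefore applies to each minimal dependent subfamily, after division by one of its members. Write $F_j=\prod_ag_{ja}(a\cdot t)$. On a smaller ball, $g_{ia}/g_{ja}$ then extends to a meromorphic function of finite order on $\mathbb C$ whenever $i$ and $j$ belong to such a subfamily.

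These subfamilies link all the indices, because their relations span all linear relations and no proper subsum vanishes. After division by $F_1$, all factors are thus meromorphic of finite order, and the identity holds on $\mathbb C^d$. Lemma 6 gives the bound $R(n)$.

If $n=3$, then $r\le2$. Case 1 then gives a single direction, and Case 2 gives at most four by Lemma 7. ∎

## 4. Mixtures of source distributions

The class $\mathcal S_d$ contains the skew normal families SN, MSN and CFUSN considered by Jain et al. (2018). It also contains every product distribution, and it is closed under affine maps and convolution.

By independence, the characteristic function of a source distribution is a ridge product whose factors do not vanish near the origin. If a mixture has finite second moments, so does every component in every representation of it. So does every source with a nonzero column, since an independent summand of a square-integrable variable is square-integrable. All the factors are then $C^2$, and the Hessian of $\log\varphi_P$ at the origin is $-\Sigma(P)$.

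### 4.1. Identifiability

**Theorem 1.** *Let $P_0,P_1\in\mathcal S_d$ have finite second moments, and suppose that*
$$\operatorname{rank}\bigl(\Sigma(P_0)-\Sigma(P_1)\bigr)\ge5.$$
*If $\alpha P_1+(1-\alpha)P_0=\beta P_1+(1-\beta)Q$ with $\alpha,\beta\in[0,1)$ and $Q\in\mathcal S_d$, then $\beta=\alpha$ and $Q=P_0$. For every $d\ge4$, the statement is false with $4$ in place of $5$.*

*Proof.* Suppose that $\alpha\ne\beta$. Then
$$(\alpha-\beta)\varphi_{P_1}+(1-\alpha)\varphi_{P_0}-(1-\beta)\varphi_Q=0$$
is a vanishing sum of three nonzero ridge products. Apply Lemma 1 to arbitrarily small balls about the origin. The partition has a single block, so the Hessian of $\log(\varphi_{P_0}/\varphi_{P_1})$ has rank at most four at points tending to the origin. By continuity it has rank at most four at the origin, a contradiction. Hence $\alpha=\beta$, and therefore $Q=P_0$. The counterexample of rank four is in Appendix A. ∎

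**Theorem 2.** *Let $k\ge2$, let $P_1,\dots,P_k\in\mathcal S_d$ have finite second moments, and suppose that*
$$\operatorname{rank}\bigl(\Sigma(P_i)-\Sigma(P_j)\bigr)\ge100k\log_2(2k)\qquad(i\ne j).\tag{1}$$
*Suppose that $\sum_{i=1}^k\alpha_iP_i=\sum_{l=1}^m\beta_lQ_l$, with positive weights, $m\le k$ and $Q_l\in\mathcal S_d$.*

*Then $m=k$ and, after relabelling, $\beta_i=\alpha_i$ and $\varphi_{Q_i}=\varphi_{P_i}$ near the origin. Consequently $Q_i=P_i$ whenever $P_i$ is determined by its moments. This holds for all $i$ if the mixture has a finite moment generating function near the origin.*

*The statement is false if the right side of (1) is replaced by $2k-1$.*

*Proof.* Choose a ball $U$ about the origin on which no factor vanishes and the Hessians of $\log(\varphi_{P_i}/\varphi_{P_j})$, $i\ne j$, satisfy the rank bound (1). Take $U$ so small that the Hessians of $\log\varphi_{P_i}$ and $\log\varphi_{Q_l}$ differ throughout $U$ whenever they differ at the origin.

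Apply Lemma 1 to $\sum\alpha_i\varphi_{P_i}-\sum\beta_l\varphi_{Q_l}=0$ on any ball inside $U$. There are at most $2k$ terms, so no block contains two of the $P_i$. Each of the $k$ blocks containing a $P_i$ must therefore contain a $Q_l$. It follows that $m=k$ and that, on a smaller ball,
$$\alpha_i\varphi_{P_i}=\beta_{\tau(i)}\varphi_{Q_{\tau(i)}}\qquad(1\le i\le k)\tag{2}$$
for some permutation $\tau$.

By the choice of $U$, we have $\Sigma(Q_{\tau(i)})=\Sigma(P_i)$. The matrices $\Sigma(P_i)$ are distinct, so $\tau$ does not depend on the ball. Thus (2) holds on a dense subset of $U$, and hence on all of $U$. Evaluation at the origin gives equality of the weights. Characteristic functions that agree near the origin have the same moments, which gives the claim about the components. The counterexample of rank $2k-1$ is in Appendix A. ∎

**Theorem 3.** *Let $P_1,\dots,P_n\in\mathcal S_d$ have finite moment generating functions near the origin. Suppose that $\sum_jc_jP_j=0$, with all $c_j\ne0$ and no vanishing nonempty proper subsum. Then there is a subspace $W$ with*
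$$\dim W<50n\log_2n$$
*such that all ratios $\varphi_{P_i}/\varphi_{P_j}$ are functions of $W$ near the origin. Equivalently, the $P_j$ have the same joint cumulants of every order for any collection of linear forms, at least one of which is orthogonal to $W$.*

*For $n=3$, the best bound on $\dim W$ is $4$. For every $n\ge3$, dimension $n-1$ can be necessary.*

*Proof.* The characteristic functions are real analytic on $\mathbb R^d$, so no proper subsum vanishes on a ball. Apply Lemma 1 on a ball $U$ about the origin where no factor vanishes. The partition has one block. For $v\perp W$, the identity $\partial_v\log(\varphi_{P_i}/\varphi_{P_j})=0$ extends from $U'$ to $U$ by analyticity. The lower bounds are in Appendix A. ∎

**Comment 4.1 (Generic loadings).** For sources of unit variance, $\Sigma(P_i)=\Lambda_i\Lambda_i^{\mathsf T}$. Suppose that each component has at least $d$ sources. Then all covariance differences are nonsingular outside a Lebesgue null set of loading matrices, and this null set does not depend on the source laws. Outside it, Theorem 1 applies for $d\ge5$ and Theorem 2 applies for $d\ge100k\log_2(2k)$.

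**Comment 4.2 (Equal covariances).** Suppose that the mixture has a finite moment generating function near the origin. Let $\delta(P,Q)$ be the least dimension of a subspace of which $\varphi_P/\varphi_Q$ is a function near the origin. It is at least the rank of $\Sigma(P)-\Sigma(Q)$, and it also detects differences in higher cumulants. Theorems 1 and 2 hold with $\delta$ in place of that rank. To see this, split the relation into minimal vanishing subsums, apply Theorem 3, and count blocks as before.

## 5. Auxiliary Results

The first lemma shows that, in Case 2 of Lemma 1, the functional equation forces analyticity. Its first step is a standard device in the regularity theory of functional equations (Járai, 2005).

**Lemma 2.** *Let $|A|\ge2$. Let $G_j=\prod_ah_{ja}(a\cdot t)$, $1\le j\le s$, have nowhere vanishing $C^1$ factors and satisfy $\sum_jG_j=1$ on a ball $U$. Suppose that, for each $a\in A$, every ball in $U$ has a slice $\{a\cdot t=x\}$ on which $G_1,\dots,G_s$ are linearly independent. Then, after $U$ is shrunk, each $h_{ja}$ extends to a meromorphic function of finite order on $\mathbb C$.*

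*Proof.* Put $h_a=(h_{1a},\dots,h_{sa})^{\mathsf T}$. Given $a$, any ball contains points $x_0a+y_i$, $1\le i\le s$, with $y_i\perp a$, at which $\det\bigl(G_j(x_0a+y_i)\bigr)\ne0$. For $(x,y)$ near these values,
$$h_a(x)=M(x,y)^{-1}\mathbf 1,\qquad M_{ij}(x,y)=\prod_{b\ne a}h_{jb}\bigl((a\cdot b)x+b\cdot y_i\bigr).\tag{3}$$

*Step 1: smoothness.* Suppose that all factors are $C^p$, with $p\ge1$. Differentiating (3) gives
$$h_a'(x)=\sum_{i,j}\sum_{b\ne a}\Psi_{ijb}(x,y)\,h_{jb}'\bigl((a\cdot b)x+b\cdot y_i\bigr),$$
with $\Psi_{ijb}$ of class $C^p$. Integrate in $y$ against a smooth probability density with small support.

In the term indexed by $(i,j,b)$, replace $y_i$ by $y_i-(a\cdot b)(x-x_0)w_b$, where $w_b\perp a$ and $b\cdot w_b=1$. The factor $h_{jb}'$ no longer depends on $x$, so the integral is $C^p$ in $x$. Hence $h_a$ is $C^{p+1}$ near $x_0$. By shrinking $U$ finitely often, we obtain any prescribed finite smoothness for all factors.

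*Step 2: analyticity.* Fix $a$. Let $S_m(t)\subset\mathbb C^s$ be the span of the derivatives of $(G_1,\dots,G_s)$ along $a^\perp$ of order at most $m$. Shrink $U$ so that $\dim S_m$ is constant for each $m<s$.

If $S_m=S_{m+1}$, then $S_m$ is closed under differentiation along slices. It is therefore constant on each slice, and the independence hypothesis forces $S_m=\mathbb C^s$. Since $\dim S_0=1$, it follows that $S_{s-1}=\mathbb C^s$.

On a smaller ball, choose derivatives $D_1,\dots,D_s$ along $a^\perp$, of order less than $s$, with $\det(D_iG_j)\ne0$. Apply them to $\sum G_j=1$. Cramer's rule expresses $h_a(a\cdot t)$ as a rational function, with nonvanishing denominator, of the $h_b^{(m)}(b\cdot t)$ with $b\ne a$ and $m<s$.

Now apply $\prod_{b\ne a}\partial_{v_b}^s$, where $v_b\perp b$ and $a\cdot v_b=1$. The left side becomes $h_a^{(N)}(a\cdot t)$, with $N=s(|A|-1)$. On the right, each $h_b$ is differentiated at most $s(|A|-2)$ more times, so only derivatives of order less than $N$ occur.

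Do this for every $a$, and restrict to a line that is orthogonal to no direction. The result is an analytic system of ordinary differential equations in normal form. Its solutions $h_a$ are therefore analytic.

*Step 3: continuation.* Translate so that $0\in U$ and all $h_b$ are holomorphic on $|z|<\varepsilon$. Put
$$\theta=\tfrac12\Bigl(1+\max_{a\ne b}|a\cdot b|\Bigr)<1.$$
Choose the points in (3) within distance $(1-\theta)\varepsilon$ of the origin, and fix $y$. For $\rho\ge\varepsilon$ and $|x|<\rho$, all arguments on the right of (3) have modulus less than $\theta\rho$. Also $\det M\not\equiv0$. Thus (3) continues all the $h_a$ meromorphically from radius $\theta\rho$ to radius $\rho$, and hence to $\mathbb C$.

Let $T(\rho)$ be the sum of the Ahlfors–Shimizu characteristics of the $h_{ja}$. The inclusion of discs just noted bounds the characteristic of each function $x\mapsto h_{jb}((a\cdot b)x+b\cdot y_i)$ by $T(\theta\rho)+O(1)$. Up to bounded terms, characteristics are subadditive under sums, products and quotients (Hayman, 1964, Chapter 1). Hence (3) gives $T(\rho)\le CT(\theta\rho)+C$ for a constant $C$. Iteration shows that $T$ grows at most polynomially. ∎

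**Notation 5.1.** In Lemmas 3 and 4, $B$ is a finite set of pairwise non-parallel vectors, called points, that span a real space of dimension $\rho\ge1$. A *line* is the set of points in the span of two points. It is *long* if it has at least three points. For $x\in\mathbb R^B$, write $x(S)=\sum_{b\in S}x_b$. Write $\operatorname{rk}S$ for the dimension of the span of $S$.

The next lemma is an approximate form of a theorem of Barthe (1998) and Forster (2002). Dvir and Hu (2016) used that theorem for Sylvester–Gallai problems.

**Lemma 3.** *Let $x\ge0$ satisfy $x(S)\le\operatorname{rk}S$ for all $S\subset B$. For each $\varepsilon>0$ there is an inner product for which $\sum_bx_b\cos^2(b,v)\le1+\varepsilon$ for all $v\ne0$.*

*Proof.* The vectors $x$ satisfying the hypothesis are the convex combinations of indicators of linearly independent sets (Edmonds, 1970). After increasing $x$, we may take these sets to be bases.

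Put $M(u)=\sum_be^{u_b}bb^{\mathsf T}$. By the Cauchy–Binet formula, $\log\det M(u)-x\cdot u$ is bounded below. Its gradient is therefore arbitrarily small at suitable points $u$. At such a point, the numbers $\tilde x_b=e^{u_b}b^{\mathsf T}M^{-1}b$ are close to $x_b$. In the inner product given by $M^{-1}$, we have $\sum_b\tilde x_b\cos^2(b,v)=1$. ∎

The following lemma is the combinatorial core of the paper.

**Lemma 4.** *Let $G$ be a finite-dimensional vector space over $\mathbb Q$, with a subspace $Z_b$ for each $b\in B$. Say that $f\in G$ involves $b$ if $f\notin Z_b$. Let $\sigma>0$. Suppose that, for every subspace $G'\subset G$, the points involved by elements of $G'$ have rank at least $\sigma\dim G'$.*

*Let $D(a,G')$ be the set of points $b\ne a$ such that some $f\in G'$ involves $b$ but involves no point of the line $ab$ other than $b$ and possibly $a$. Then there is one point $a$ such that, for every $G'$, the set $D(a,G')$ has rank at least $\sigma\dim G'-23$ modulo $a$.*

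*Proof. Step 1: weights.* For $S\subset B$, put $G_S=\bigcap_{b\notin S}Z_b$ and $s(S)=\sigma\dim G_S$. The function $s$ is supermodular, the function $\operatorname{rk}$ is submodular, and $0\le s\le\operatorname{rk}$ by hypothesis. The sandwich theorem of Frank (1982) states that a modular function lies between any such pair. So there is $x$ with
$$s(S)\le x(S)\le\operatorname{rk}S\qquad(S\subset B).$$
Choose such an $x$ that minimizes $\sum x_b^2$.

Call $S$ *lower tight* if $x(S)=s(S)$ and *upper tight* if $x(S)=\operatorname{rk}S$. Each of these two families is closed under unions and intersections. The Lagrange conditions give $x=\lambda-\pi$, where $\lambda$ and $\pi$ are nonnegative combinations of indicators of lower and upper tight sets, respectively. For $t\ge0$, the set $\{\lambda>t\}$ is a union of intersections of lower tight sets, so it is lower tight. Likewise $\{\pi>t\}$ is upper tight.

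*Step 2: the loss at a point.* Fix $a$. Call $b\ne a$ *exposed* if $\lambda_c\ge\lambda_b$ for some third point $c$ of the line $ab$. Let $e(a)$ be the total $x$-weight of the exposed points. Let $Y$ consist of $a$, the exposed points and $D(a,G')$.

Let $t_1>t_2>\cdots$ be the values of $\lambda$. Put
$$S_0=\emptyset,\qquad S_i=\{\lambda\ge t_i\},\qquad Y_i=Y\cap(S_i\setminus S_{i-1}).$$
Suppose that $f\in G'\cap G_{S_i}$ involves an unexposed point $b\in S_i\setminus S_{i-1}$ with $b\ne a$. Every third point of $ab$ lies outside $S_i$, so $b\in D(a,G')$. Therefore
$$(G'\cap G_{S_i})+G_{S_{i-1}}\subset G_{S_{i-1}\cup Y_i}.$$
Since $S_{i-1}$ is lower tight, this gives
$$\sigma\bigl(\dim(G'\cap G_{S_i})-\dim(G'\cap G_{S_{i-1}})\bigr)\le x(Y_i).$$
Summing over $i$, we obtain
$$\sigma\dim G'\le x(Y)\le\operatorname{rk}\bigl(D(a,G')\cup\{a\}\bigr)+e(a).$$
It remains to find $a$ with $e(a)\le22$.

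*Step 3: a bound on the loss.* If $b$ is exposed and $x_b>0$, then the line $ab$ has a third point $c$ with $\pi_c>\pi_b$ or with $x_c\ge x_b$.

Consider the first alternative. The upper tight set $T=\{\pi>\pi_b\}$ contains $c$, and $b\notin\operatorname{span}T$ because $x_b>0$. Hence $a$ lies in the span of $\{\pi\ge\pi_b\}$ but not in the span of $T$. This determines $\pi_b$, and so $T$, from $a$. All such points $b$ lie in $\operatorname{span}(T\cup\{a\})$ and outside $T$. Their total weight is therefore at most $1$.

For a set $S$, let $x^-(S)$ be $x(S)$ minus the largest weight in $S$, with $x^-(\emptyset)=0$. Points of the second kind occur only on long lines $\ell\ni a$. On such a line their weight is at most $2x^-(\ell\setminus\{a\})$.

Take the inner product given by Lemma 3 for $x$, and put
$$\omega(\ell)=\sum_{b,c\in\ell,\ b\ne c}x_bx_c\cos^2(b,c),$$
where the sum is over ordered pairs. Then $\sum_\ell\omega(\ell)\le(1+\varepsilon)\rho$.

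The points with $\cos^2(a,b)\ge1/4$ have total weight at most $4(1+\varepsilon)$. The remaining points of $\ell$ form a set $\ell_a$. They lie within $30^\circ$ of the perpendicular to $a$ in the plane of $\ell$, so their mutual squared cosines are at least $1/4$. Thus
$$x^-(\ell_a)^2\le\sum_{b,c\in\ell_a,\ b\ne c}x_bx_c\le4\omega(\ell).$$
Combining these estimates,
$$e(a)\le1+8(1+\varepsilon)+4\sum_{\ell\ni a,\ \ell\text{ long}}\sqrt{\omega(\ell)}.\tag{4}$$

*Step 4: averaging.* Let $p\ge0$ minimize $\sum p_b^2$ subject to $p(S)\le\operatorname{rk}S$ and $p(B)=\rho$. This is the lexicographically optimal base of Fujishige (1980).

If $p_b<p_c$, some set that is tight for $p$ contains $b$ and not $c$. Otherwise we could move weight from $c$ to $b$. Taking intersections and unions, every sublevel set of $p$ is tight. In particular $p>0$, so a tight set contains every point of its span. Hence, on each line, all points have the same $p$-weight, except possibly one lighter point.

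Consider a long line with $u$ points, all of equal weight. For $u$ vectors in a Euclidean plane, the Gram matrix has rank at most two, so
$$\sum_{b\ne c}\cos^2(b,c)\ge u^2/2-u\ge u^2/6.$$
Lemma 3, now applied to $p$, shows that these lines contribute at most $6(1+\varepsilon)\rho$ to $\sum p(\ell)^2$.

On a long line with one lighter point, $(u-1)(u-2)\ge2u^2/9$. Hence $p(\ell)^2\le\frac92\sum p_bp_c$, where the sum is over ordered pairs of distinct heavy points of $\ell$. Fix $b$ and put $T=\{p<p_b\}$. All its heavy partners $c$ on such lines lie in $\operatorname{span}(T\cup\{b\})$ and outside $T$, so their total weight is at most $1$. These lines therefore contribute at most $9\rho/2$.

Average (4) with the probabilities $p_a/\rho$. The Cauchy–Schwarz inequality gives
$$\sum_a\frac{p_a}{\rho}\,e(a)\le1+8(1+\varepsilon)+\frac4\rho\sum_{\ell\text{ long}}p(\ell)\sqrt{\omega(\ell)}\le1+\bigl(8+4\sqrt{10.5}\bigr)(1+\varepsilon).$$
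This is less than $22$ for small $\varepsilon$. ∎

**Notation 5.2.** From now on, ridge products are defined on $\mathbb C^d$. Their factors are meromorphic on $\mathbb C$ and not identically zero, and their directions remain real. We use two conventions for saying that a ridge product $f$ *involves* a direction $a$:

- **(I)** $f$ has nonzero order along infinitely many hyperplanes $\{a\cdot t=z\}$;
- **(II)** $f$ has nonzero order along at least one such hyperplane.

Under either convention, the products that do not involve $a$ form a group, and nonzero powers of $f$ involve the same directions as $f$. For a group $\mathcal H$ of ridge products and a subspace $K\subset\mathbb R^d$, let $\operatorname{rk}_K\mathcal H$ be the rank modulo $K$ of the directions involved by its elements.

A *flag transversal to $K$* is a sequence
$$X_i=\{a_1\cdot t=z_1,\dots,a_i\cdot t=z_i\},\qquad 0\le i\le m,$$
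with $a_1,\dots,a_m\in A$ linearly independent modulo $K$. It defines a valuation $v$ on nonzero meromorphic functions, with values in $\mathbb Z^m$ ordered lexicographically. The first coordinate of $v(f)$ is the order of $f$ along $X_1$. For the next coordinate, divide by the corresponding power of $a_1\cdot t-z_1$, restrict to $X_1$, and repeat.

We will use the following observation.

**(†)** Let $\mathcal H$ be finitely generated and involve only directions in $K$, and let the flag be transversal to $K$. Under (I), assume also that $X_m$ lies in none of the finitely many zero or polar hyperplanes of the generators whose directions are outside $K$. Then each $f\in\mathcal H$ is holomorphic and nonzero at a general point of $X_m$, so $v(f)=0$. Distinct directions in $K$ stay non-parallel on $X_m$. Hence $f|_{X_m}$ involves exactly the images of the directions involved by $f$.

Finally, put $\sigma_j=1+23\log_2j$. Then $\sigma_{j+1}-\sigma_j\ge23/j$.

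**Lemma 5.** *Fix either convention. Let $\mathcal G$ be a free abelian group of ridge products, of rank $m$. Suppose that $\operatorname{rk}_K\mathcal H\ge j\sigma_j$ for every subgroup $\mathcal H$ of rank $j\ge1$. Then some flag transversal to $K$ has a valuation that is injective on $\mathcal G$. Under (I), the flag can be chosen so that a prescribed nonzero polynomial does not vanish identically on its last member.*

*Proof.* We use induction on $m$, the case $m=0$ being trivial. Call $\operatorname{rk}_K\mathcal H/\operatorname{rank}\mathcal H$ the *slope* of a nontrivial subgroup $\mathcal H$.

*Case 1: $\mathcal G$ has the least slope.* Then all slopes are at least $\sigma_m$. Apply Lemma 4 to $\mathcal G\otimes\mathbb Q$. The points are the parallel classes in $\mathbb R^d/K$ of the involved directions outside $K$. An element involves a point if it involves some direction above that point.

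Let $\bar a$ be the point given by the lemma. Choose an involved direction $a$ above it, and a hyperplane $X_1=\{a\cdot t=z\}$ along which some element of $\mathcal G$ has nonzero order. Under (I) there are infinitely many choices of $z$, so we can keep the prescribed polynomial nonzero. The elements of order zero along $X_1$ form a subgroup $\mathcal G'$ of rank $m-1$.

Suppose that $f\in\mathcal G'$ involves a direction $b$ above $\bar b\ne\bar a$, and involves no third point of the line $\bar a\bar b$. Any other direction that merges with $b$ on $X_1$ is a combination of $a$ and $b$ with both coefficients nonzero. It lies above a third point of that line, so $f$ does not involve it. Hence $f|_{X_1}$ involves the image of $b$.

For a subgroup $\mathcal H\subset\mathcal G'$ of rank $j\ge1$, Lemma 4 now shows that the restrictions involve directions of rank at least
$$j\sigma_m-23\ge j\sigma_j$$
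modulo $K+\mathbb Ra$. In particular, restriction is injective on $\mathcal G'$. The induction hypothesis on $X_1$ completes the flag.

*Case 2: $\mathcal G$ does not have the least slope.* Take a subgroup $\mathcal G_1$ of least slope. Passing to its saturation does not change the slope. So we may write $\mathcal G=\mathcal G_1\times\mathcal G_2$, with both ranks less than $m$. Let $K_1$ be spanned by $K$ and the directions involved by $\mathcal G_1$.

For $\mathcal H\subset\mathcal G_2$ of rank $j\ge1$, minimality of the slope gives
$$\operatorname{rk}_{K_1}\mathcal H=\operatorname{rk}_K(\mathcal G_1\mathcal H)-\operatorname{rk}_K\mathcal G_1\ge j\cdot\operatorname{slope}(\mathcal G_1\mathcal H)\ge j\sigma_j.$$
By induction there is a flag transversal to $K_1$ whose valuation is injective on $\mathcal G_2$. Under (I), multiply the prescribed polynomial by the equations of the hyperplanes excluded in (†) for $\mathcal G_1$.

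By (†), this valuation vanishes on $\mathcal G_1$. Moreover, the restriction of $\mathcal G_1$ to the last member of the flag satisfies the hypothesis of the lemma modulo the image of $K$. Apply the induction hypothesis there and concatenate the two flags. The resulting flag is transversal to $K$, and its valuation is injective on $\mathcal G$. ∎

The last two lemmas use two classical facts.

- **Hadamard.** A meromorphic function of finite order with finitely many zeros and poles is a rational function times the exponential of a polynomial.
- **Borel.** Exponentials of polynomials with pairwise nonconstant differences are linearly independent over the polynomials.

We use the second fact with parameters. Suppose that $\sum_jG_j(\kappa)r_j(\kappa,y)e^{p_j(\kappa,y)}=0$, with $G_j$ meromorphic and $r_j,p_j$ polynomials. Group together the indices for which $p_i-p_j$ does not depend on $y$. Fixing a general $\kappa$ shows that the sum over each group vanishes.

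**Lemma 6.** *Let $F_1,\dots,F_n$ be ridge products with meromorphic factors of finite order. Suppose that $\sum F_j=0$ and that no nonempty proper subsum vanishes identically. Then all ratios $F_i/F_j$ are functions of a subspace spanned by at most $R(n)=(n-1)(2+2\sigma_{n-1})$ elements of $A$.*

*Proof.* Put $\sigma=\sigma_{n-1}$. We describe a construction and then use it once under each convention.

*Step 1: the construction.* Let $\mathcal U=\{u\in\mathbb Z^n:\sum u_j=0\}$, and write $F^u=\prod F_j^{u_j}$. Let $\mathcal U_K$ be the set of $u\in\mathcal U$ for which $F^u$ involves only directions in $K$. It is a direct summand of $\mathcal U$.

Given a subspace $K_0$, choose $K\supset K_0$ maximal subject to
$$\dim K\le\dim K_0+\sigma\operatorname{rank}\mathcal U_K.\tag{5}$$
Let $\mathcal G$ consist of the $F^u$ with $u$ in a fixed complement of $\mathcal U_K$. Every nontrivial subgroup of $\mathcal G$ has slope greater than $\sigma$. Otherwise, adjoining its directions would enlarge $K$ without violating (5).

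Lemma 5 gives a flag transversal to $K$. Let $X$ be its last member and let $E$ be the span of its directions, so that $E\cap K=0$. We choose the flag so that (†) holds for $\mathcal U_K$. Then $v(F_i)=v(F_j)$ exactly when $F_i/F_j$ involves only directions in $K$.

Let $I$ be the set of indices of least valuation, and fix $i\in I$. The terms outside $I$ have larger valuation, so
$$\sum_{j\in I}F_j/F_i=0\quad\text{on }X.\tag{6}$$

*Step 2: convention (I).* Use Hadamard's theorem in each direction, and multiply all terms by a common polynomial ridge product. We can then write
$$F_j=r_je^{p_j}\prod_a\gamma_{ja}(a\cdot t).$$
Here $r_j$ is a product of factors $a\cdot t-z$, the exponent $p_j$ is a polynomial, and $\gamma_{ia}=\gamma_{ja}$ unless $F_i/F_j$ involves $a$.

Only finitely many subspaces $M$ are spanned by subsets of $A$. Choose $t_*$ such that, for all of them and all $i,j$, the gradient $\nabla(p_i-p_j)(t_*)$ lies in $M\otimes\mathbb C$ only if $p_i-p_j$ is a function of $M$. Let $K_0$ be spanned by the real and imaginary parts of these gradients. Then $\dim K_0\le2(n-1)$.

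Form $K$ as in Step 1. Put $L=\operatorname{span}(A\cap K)$ and $G_j=\prod_{a\in A\cap K}\gamma_{ja}(a\cdot t)$. We require that none of the following finitely many nonzero polynomials vanishes identically on $X$. Lemma 5 allows this, since we may prescribe their product.

- **(a)** The polynomials $r_j$.
- **(b)** For each $M$ and each pair such that $p_i-p_j$ is not a function of $M$, one nonzero derivative $\partial_w(p_i-p_j)$ with $w\perp M$.
- **(c)** One polynomial $R_1$ for each nonempty proper set $J$ of indices within which all $p_i-p_j$ are functions of $L$.

To define $R_1$, fix $i\in J$. The function $\sum_{j\in J}G_je^{p_j-p_i}r_j$ is a sum of functions of $L$ times polynomials. If it is identically zero, prescribe nothing. Otherwise write it as $\sum_\nu B_\nu R_\nu$, where the $R_\nu$ are nonzero polynomials and the $B_\nu$ are functions of $L$ that are linearly independent over the polynomial functions of $L$.

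Since $E\cap L=0$, the space $X$ has affine coordinates $(\kappa,y)$, where $\kappa$ lists the values of a basis of $L$. By (6) and (a),
$$\sum_{j\in I}G_jr_je^{p_j}=0\quad\text{on }X.$$
Borel's lemma gives a nonempty set $J\subset I$ whose subsum vanishes on $X$ and within which $(p_i-p_j)|_X$ does not depend on $y$.

By (b), these differences are functions of $L+E$. Their gradients at $t_*$ therefore lie in the complexification of $(L+E)\cap K=L$. So they are functions of $L$.

Suppose that $J$ is proper. The factors $\gamma_{ja}$ with $a\notin K$ are common to all $j\in J$, and $\sum_JF_j\not\equiv0$. Hence the function in (c) is nonzero. But it vanishes on $X$, and expanding in monomials in $y$ gives $R_1|_X=0$. This contradicts (c).

Thus $J=\{1,\dots,n\}$, and each ratio $F_i/F_j$ equals $r_i/r_j$ times a function of $L$. By (5), $\dim L\le(2+\sigma)(n-1)$.

*Step 3: convention (II).* Repeat Step 1 with $K_0=L$, and put $L'=\operatorname{span}(A\cap K)$ for the new $K$. Then $L\subset L'$.

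For $i,j$ in the new set $I$, the factors of $r_i/r_j$ with directions outside $K$ cancel. So $F_i/F_j$ is a function of $L'$. Since $E\cap L'=0$, a function of $L'$ that vanishes on $X$ vanishes identically. Equation (6) therefore forces $I=\{1,\dots,n\}$. Finally, (5) gives $\dim L'\le\dim L+\sigma(n-1)\le R(n)$. ∎

**Lemma 7.** *If $n=3$ in Lemma 6, four elements of $A$ suffice.*

*Proof.* Along any hyperplane, the least of the three orders is attained at least twice. Give the hyperplane colour $i$ if the order of $F_i$ exceeds the other two. Give a direction every colour carried by one of its hyperplanes. Let $L$ be the span of the coloured directions.

By Hadamard's theorem, each ratio is a function of $L$ times the exponential of a polynomial. Borel's lemma and the absence of vanishing subsums show that it is a function of $L$. It remains to prove that $\dim L\le4$.

Multiply by a common ridge product so that the $F_i$ are entire and the least order along every hyperplane is zero. The zero set of $F_i$ is then the union of the hyperplanes of colour $i$.

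Take two hyperplanes of different colours, with directions $a\ne b$. The third function vanishes on their intersection, so the intersection lies in a hyperplane of the third colour. The direction of that hyperplane is a third point of the line $ab$.

Partition the coloured directions into classes. The directions having only colour $i$ form one class, and each direction with several colours forms a class by itself. Directions in different classes can be assigned different colours. By the preceding paragraph, a line that meets two classes therefore meets a third.

Suppose that there are at least two classes and that $\dim L\ge5$. We follow the argument of Edelstein and Kelly (1966). Take $a,b$ in different classes, and let $\Pi$ be their span. The Sylvester–Gallai theorem says that a finite non-collinear set in real projective space has a line containing exactly two of its points. Apply it to the coloured directions modulo $\Pi$.

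We obtain three-dimensional spaces $\Pi_1\ne\Pi_2$, each spanned by $\Pi$ and a coloured direction, such that every coloured direction in $\Pi_1+\Pi_2$ lies in $\Pi_1\cup\Pi_2$. A line joining coloured directions $c_1\in\Pi_1\setminus\Pi$ and $c_2\in\Pi_2\setminus\Pi$ has no third coloured point. Hence all coloured directions in $\Pi_1\setminus\Pi$ belong to one class. This class misses $a$ or $b$, say $a$. The line $ac_1$ then meets exactly two classes, a contradiction.

Now suppose that there is at most one class. Either there is at most one coloured direction, or only one colour occurs, say colour $1$. In the second case $F_2/F_3=e^p$ for a nonconstant polynomial $p$. The zero set of $F_1$ is then the union of the disjoint nonempty sets $\{p=(2m+1)\pi\mathrm i\}$, $m\in\mathbb Z$. Each of these is a union of hyperplanes of colour $1$. Disjoint hyperplanes are parallel, so $\dim L=1$. ∎

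## 6. Conclusions

Independence of latent sources can replace both irreducibility and a parametric form for the components. With one known component, a covariance difference of rank five identifies the mixing proportion among all source distributions, and five is best possible. The result complements the parametric theorems of Jain et al. (2018), which also apply in dimensions below five.

For $k$ unknown components, the optimal rank threshold lies between $2k$ and $100k\log_2(2k)$. We have not optimized the constant, and we do not determine whether the logarithm is needed. Under finite variance alone, Theorem 2 identifies the weights and the characteristic functions near the origin. It identifies the full component laws when they are determined by their moments.

## Appendix A. Non-identifiable mixtures

If the $\xi_l$ are independent standard exponential variables, then $\sum_l\xi_lw_l$ has moment generating function $\prod_l(1-w_l\cdot t)^{-1}$. Hence, if $T$ is a product of real linear forms and $T(x)\ne0$, the function $t\mapsto T(x)/T(x-t)$ is the moment generating function of a source distribution.

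**Rank four with a known component.** We use the identity underlying the desmic configuration of Edelstein and Kelly (1966). On $\mathbb R^4$, put
$$T_1=(x_1^2-x_2^2)(x_3^2-x_4^2),\quad T_2=(x_1^2-x_4^2)(x_2^2-x_3^2),\quad T_3=(x_1^2-x_3^2)(x_2^2-x_4^2).$$
Then $T_3=T_1+T_2$, so
$$\frac1{T_1T_2}=\frac1{T_2T_3}+\frac1{T_1T_3}.$$
At $x=(3,2,1,0)$ we have $(T_1,T_2,T_3)=(5,27,32)$. Let $Q$, $P_1$ and $P_0$ be the source distributions obtained at this point from $T_1T_2$, $T_2T_3$ and $T_1T_3$, respectively. Then
$$Q=\tfrac5{32}P_1+\tfrac{27}{32}P_0.$$
For every $\beta\in[0,1)$, the mixture $\beta P_1+(1-\beta)Q$ therefore equals $\alpha P_1+(1-\alpha)P_0$, with $\alpha=\beta+\frac5{32}(1-\beta)\ne\beta$.

The covariance difference is the Hessian of $\log(T_1/T_2)$ at $x$:
$$\Sigma(P_1)-\Sigma(P_0)=\frac8{225}\begin{pmatrix}-23&27&0&0\\27&2&-25&0\\0&-25&-25&0\\0&0&0&-50\end{pmatrix}.$$
The upper $3\times3$ block of the integer matrix has determinant $33750$, so the rank is four.

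**Rank $n-1$ with $n$ terms.** Let $n\ge3$ and $x_1<\dots<x_n$. Put $c_u=\prod_{w\ne u}(x_u-x_w)^{-1}$, and let $P_u$ be the law of
$$\sum_{w\ne u}\xi_w\frac{e_u-e_w}{x_u-x_w},$$
where $e_1,\dots,e_n$ is the standard basis. These laws live on the $(n-1)$-dimensional space of vectors with coordinate sum zero.

Lagrange's identity $\sum_uc_u=0$, applied at $x-t$, gives $\sum_uc_uP_u=0$. No proper subsum vanishes, because the pole along $x_u=x_v$ occurs only in the terms $u$ and $v$.

The quadratic form of $\Sigma(P_u)-\Sigma(P_v)$ is
$$\sum_{w\ne u,v}\left(\frac{(t_u-t_w)^2}{(x_u-x_w)^2}-\frac{(t_v-t_w)^2}{(x_v-x_w)^2}\right).$$
Set $t_u=0$ and complete the square in each $t_w$. The $n-2$ squares have coefficients $(x_u-x_w)^{-2}-(x_v-x_w)^{-2}$, and the remaining coefficient of $t_v^2$ is
$$\frac1{x_u-x_v}\sum_{w\ne u,v}\frac1{x_u+x_v-2x_w}.$$
For generic $x$, all these coefficients are nonzero. Every covariance difference then has rank $n-1$.

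The signs of the $c_u$ alternate. For $n=2k$, separating the positive and negative terms and normalizing gives two equal $k$-component mixtures. All $2k$ components have different covariance matrices, and every pairwise difference has rank $2k-1$.

Both examples extend to higher dimensions by appending common independent coordinates. Convolving every component with one normal distribution gives smooth positive densities, and changes neither the relations nor the covariance differences.
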